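# The calibration of on-line Confidence Machines follows from a single identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Vovk proved in 2002 that the randomised Transductive Confidence Machine, run on-line on exchangeable data, errs independently at different trials, each time with exactly the nominal probability. We give a three-paragraph proof of this theorem for arbitrary example spaces and strangeness measures, with ties allowed. For fixed data, the joint density of the first $N$ p-values is $N!$ times the probability of emptying an urn in a particular order. These probabilities sum to 1 over the $N!$ orders, so under exchangeability the p-values have density 1. The proof needs no single-trial validity lemma, no filtration and no conditional expectations. It also covers Inductive Confidence Machines and variable confidence levels.

## 1 Introduction

Confidence Machines, now known as conformal predictors, output sets of labels that contain the true label with a prescribed probability. Their on-line theory rests on Theorem 2 of Vovk [6]: under exchangeability, the errors of the randomised Transductive Confidence Machine are independent Bernoulli trials. The independence is surprising, because successive predictions use almost the same data and each new example may change the scores of all the old ones.

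The proofs known to us, from the original one to the textbook treatment in [1], go one trial at a time. They establish the validity of a single prediction conditionally on suitable information about the future, and then chain these statements together.

This paper treats all trials at once. We fix the *values of the p-values* and use them as instructions for putting the examples in order. The probability that the instructions produce a given order is, up to a factor $N!$, the density of the p-values for that order. The theorem then reduces to the fact that some order is always produced.

Sections 2–6 contain the definitions and statements. The results are those of [6], with the same theorem numbers; our contribution is the proof, which is given in the Appendix. Section 7 compares it with earlier proofs and identifies the borrowed ideas.

## 2 Region predictors

Let $\mathbf X$ (objects) and $\mathbf Y$ (labels) be arbitrary measurable spaces, and put $\mathbf Z:=\mathbf X\times\mathbf Y$. The *examples* $z_n=(x_n,y_n)$, $n=1,2,\dots$, have a joint distribution $P$ in $\mathbf Z^\infty$. For $z=(z_1,\dots,z_N)$ and a permutation $\pi$ of $\{1,\dots,N\}$, write
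$$z_\pi:=(z_{\pi(1)},\dots,z_{\pi(N)}).$$
We call $P$ *exchangeable* if $z_\pi$ and $z$ have the same distribution for all $N$ and $\pi$.

At trial $n$, a *region predictor* receives $z_1,\dots,z_{n-1}$, $x_n$ and a *confidence level* $1-\delta\in(0,1)$, and returns a subset of $\mathbf Y$. We set $\mathrm{err}_n:=1$ if this subset misses $y_n$, and $\mathrm{err}_n:=0$ otherwise. Let
$$\mathrm{err}:=(\mathrm{err}_1,\mathrm{err}_2,\dots),\qquad \mathrm{Err}_n:=\mathrm{err}_1+\dots+\mathrm{err}_n .$$

A *randomised* region predictor also receives a number $\tau_n\in[0,1]$. Probabilities then refer to the distribution $P\times U^\infty$ of the examples and the numbers $\tau_1,\tau_2,\dots$, where $U$ is uniform on $[0,1]$. We write $B_\delta$ for the distribution on $\{0,1\}$ with $B_\delta\{1\}=\delta$.

## 3 Transductive Confidence Machine

An *individual strangeness measure* is a family of measurable maps $A_n:\mathbf Z^n\to\mathbb R^n$, $n\ge1$, such that
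$$A_n(z_\pi)=\bigl(A_n(z)\bigr)_\pi\tag{1}$$
for all $z\in\mathbf Z^n$ and all permutations $\pi$ of $\{1,\dots,n\}$. Thus each of $n$ examples receives a *score*, which may depend on the other examples but not on the order in which they are listed.

With $(\alpha_1,\dots,\alpha_n):=A_n(z_1,\dots,z_n)$, put
$$a_n:=\#\{i\le n\mid\alpha_i>\alpha_n\},\qquad b_n:=\#\{i\le n\mid\alpha_i\ge\alpha_n\}.\tag{2}$$
Then $0\le a_n<b_n\le n$. When the $n$ scores are sorted in decreasing order, the value $\alpha_n$ occupies exactly the places $a_n+1,\dots,b_n$.

The *Transductive Confidence Machine* (TCM) includes a label $y$ in its prediction if $b_n/n>\delta$, where $b_n$ is computed with $(x_n,y)$ in place of $z_n$.

Call $E\subseteq\{0,1\}^\infty$ *monotonic* if it is closed under replacing any collection of 0s by 1s.

**Theorem 1** *Let $P$ be exchangeable and $\delta\in(0,1)$. Every TCM satisfies $P\{\mathrm{err}\in E\}\le B_\delta^\infty(E)$ for all measurable monotonic $E$.*

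By the strong law of large numbers, this gives conservative calibration.

**Corollary 1** *Under the same assumptions, $\limsup_{n\to\infty}\mathrm{Err}_n/n\le\delta$ almost surely.*

## 4 Randomised Transductive Confidence Machine

Define the *p-value*
$$p_n:=\frac{b_n-\tau_n(b_n-a_n)}{n}.\tag{3}$$
The *randomised TCM* (rTCM) includes $y$ if (3), computed with $(x_n,y)$ in place of $z_n$, exceeds $\delta$.

This is the predictor of [6, §4]. There $y$ is included if $a_n/n>\delta$, excluded if $b_n/n\le\delta$, and otherwise included when $\tau_n<(b_n-n\delta)/(b_n-a_n)$. The last inequality is a rearrangement of $p_n>\delta$, and the first two cases agree with our rule because $a_n/n\le p_n\le b_n/n$.

From now on $a_n$, $b_n$ and $p_n$ are computed with the true label, so that
$$\mathrm{err}_n=1\iff p_n\le\delta.\tag{4}$$
The next statement contains both the main theorem of [6] and its strengthening, Corollary 3 of that paper.

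**Theorem 2** *Let $P$ be exchangeable. The p-values $p_1,p_2,\dots$ of any rTCM are independent and uniform on $[0,1]$. In particular, for every $\delta\in(0,1)$, the sequence $\mathrm{err}$ has distribution $B_\delta^\infty$.*

Since $p_n\le b_n/n$, every error of a TCM is also an error of the rTCM with the same scores. Theorem 1 is therefore a consequence of Theorem 2. So is exact calibration, again by the strong law.

**Corollary 2** *Under the assumptions of Theorem 2, $\mathrm{Err}_n/n\to\delta$ almost surely.*

## 5 Inductive Confidence Machine

A finite or infinite sequence of *training trials* $0<m_1<m_2<\cdots$ cuts the trials into *blocks*
$$\{1,\dots,m_1\},\quad\{m_1+1,\dots,m_2\},\quad\dots;$$
if the sequence is finite, the last block is infinite. In the first block, the *Inductive Confidence Machine* (ICM) acts as a fixed TCM and its randomised version (rICM) as a fixed rTCM.

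At a trial $n$ in a later block, beginning at $m+1$ say, both use the scores
$$\alpha_i:=\Delta\bigl(y_i,D_{z_1,\dots,z_m}(x_i)\bigr),\qquad i=m+1,\dots,n.$$
Here $D_{z_1,\dots,z_m}$ is a decision rule learned from the bag of the first $m$ examples, and $\Delta$ is a real-valued discrepancy between a label and a prediction. Both are jointly measurable in their arguments. The counts (2) now run over $i=m+1,\dots,n$, and the denominator $n$ in $b_n/n$ and in (3) becomes $n-m$.

**Theorem 3** *Every ICM satisfies the conclusion of Theorem 1, and every rICM that of Theorem 2.*

## 6 Variable confidence level

We may also use a different level $1-\delta_n$ at each trial. The following combines Theorem 4 and Corollary 4 of [6].

**Theorem 4** *Let $P$ be exchangeable, and run an rTCM or rICM at levels $1-\delta_n$, where $\delta_n\in(0,1)$ is a measurable function of $p_1,\dots,p_{n-1}$. Given $p_1,\dots,p_{n-1}$, the probability of an error at trial $n$ is $\delta_n$ almost surely. If the $\delta_n$ are constants, $\mathrm{err}$ has distribution $B_{\delta_1}\times B_{\delta_2}\times\cdots$.*

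Indeed, the p-values do not depend on the levels, and an error at trial $n$ means $p_n\le\delta_n$. By Theorems 2 and 3, $p_n$ is uniform and independent of its predecessors.

## 7 Relations to other approaches

### Backward conditioning

The proof in [6] has three parts.

1. *Single-trial validity* (Lemma 1 there). Given the bag of the first $n$ examples and all later examples, an error at trial $n$ has probability $\delta$. Ties require a calculation with three classes of examples.
2. *Measurability* (Lemma 2 there). The same information, with the random numbers, settles all later errors.
3. *Induction.* The first two parts are combined by the tower property along a decreasing sequence of σ-algebras.

The same plan is followed, for more general models, in [9, §8.7], [7, Appendix A] and [2, Theorem 1].

The simplest versions we know are those of Shafer and Vovk [5, Appendix A.1] and of Angelopoulos, Barber and Bates [1, Theorem 8.2]. The former leaves the existence of the conditional probabilities and the randomisation to [9]. The latter is stated for non-randomised p-values in the tie-free case, and uses the fact that conditioning on later p-values leaves the earlier examples exchangeable. Both rest on conditional single-trial validity, and both need a treatment of ties in order to yield Theorem 2.

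Our proof never studies the distribution of a single p-value under $P$, and never conditions on the future. Ties need no separate treatment: a tie among $k$ scores contributes a factor $1/k$ to the density, and $1/k$ is also the chance of picking one of $k$ tied examples. Exchangeability is used once, in the last step.

We do keep the idea of [6] that the examples should be removed from their bag last to first. There they are removed uniformly at random, and the resulting distribution of the errors has to be worked out. Here the p-values direct the removals, and all we need to know about the resulting distribution is that its total mass is 1.

### Sequential ranks and Bayesian conformal testing

For distinct real observations that serve as their own scores, Theorem 2 amounts to the independence of sequential ranks (Rényi [4]). This reflects the classical coding of permutations by rank sequences, known as the Lehmer code [3]. That result does not apply directly to a TCM, where a new example can reverse the ranking of two old ones. Our urn is an adaptation of the decoding procedure, with scores recomputed after each removal and ties resolved at random.

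Two other ingredients have appeared in work on conformal testing. Lardy and Pérez-Ortiz [2] recover data from smoothed ranks and an orbit representative when they study the optimality of test martingales. The likelihood of the p-values given the data underlies the Bayes–Kelly algorithm ([10, §4]; see also [8]), where it is averaged over an alternative to exchangeability. We have not seen either used to prove Theorem 2.

## 8 Conclusion

The proof given here has the following advantages:

- Uniformity and independence, with or without ties, come from one finite identity, (6) below.
- Measure theory enters only through Fubini's theorem and the fact that the distribution of a sequence is determined by its finite-dimensional marginals.
- It yields the strongest form of the theorem, about p-values, directly.

The argument uses the finiteness of the set of orderings. Backward conditioning also applies to general on-line compression models [9], such as the Gaussian one, and we leave open whether they admit an equally short proof.

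## References

[1] Anastasios N. Angelopoulos, Rina Foygel Barber, and Stephen Bates. *Theoretical Foundations of Conformal Prediction.* Pre-publication version, arXiv:2411.11824.

[2] Tyron Lardy and Muriel Felipe Pérez-Ortiz. Anytime-valid tests of group invariance through conformal prediction. arXiv:2401.15461, 2024. Also in *Proceedings of Machine Learning Research*, 266, 2025.

[3] Derrick H. Lehmer. Teaching combinatorial tricks to a computer. *Proceedings of Symposia in Applied Mathematics*, 10:179–193, 1960.

[4] Alfréd Rényi. On the extreme elements of observations. *MTA III. Oszt. Közl.*, 12:105–121, 1962.

[5] Glenn Shafer and Vladimir Vovk. A tutorial on conformal prediction. *Journal of Machine Learning Research*, 9:371–421, 2008. arXiv:0706.3188.

[6] Vladimir Vovk. On-line Confidence Machines are well-calibrated. Technical Report CLRC-TR-02-01, Royal Holloway, University of London, 2002. Conference version in *Proceedings of the 43rd IEEE Symposium on Foundations of Computer Science*, pages 187–196, 2002. We follow the numbering of the report.

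[7] Vladimir Vovk. Testing for concept shift online. arXiv:2012.14246, 2020.

[8] Vladimir Vovk. An optimality property of the Bayes–Kelly algorithm. arXiv:2402.03035, 2024.

[9] Vladimir Vovk, Alex Gammerman, and Glenn Shafer. *Algorithmic Learning in a Random World.* Springer, New York, 2005. In the second edition (2022), see Theorem 11.1.

[10] Vladimir Vovk, Ilia Nouretdinov, and Alex Gammerman. Conformal testing: binary case with Markov alternatives. arXiv:2111.01885, 2021.

## Appendix: Proofs

### Proof of Theorem 2

The idea is to read one product in two ways, first as a density and then as a probability. Fix $N$ and a point $u\in(0,1]^N$, and put $r_n:=\lceil nu_n\rceil\in\{1,\dots,n\}$.

*The product as a density.* For fixed $z=(z_1,\dots,z_N)$, formula (3) makes $p_1,\dots,p_N$ independent, with $p_n$ uniform on $(a_n/n,\,b_n/n]$. This interval contains $u_n$ if and only if $a_n<r_n\le b_n$. Their joint density at $u$ is therefore $N!\,q_u(z)$, where
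$$q_u(z):=\prod_{n=1}^N\frac{\mathbb I\{a_n<r_n\le b_n\}}{b_n-a_n}\tag{5}$$
and $\mathbb I$ is the indicator. This function is jointly measurable in $u$ and $z$. By Fubini's theorem, when $z$ is random, $(p_1,\dots,p_N)$ has density $N!\,\mathbb E\,q_u(z)$ at $u$.

*The product as a probability.* Put fixed examples $z_1,\dots,z_N$, distinguished by their indices, into an urn, and remove them one at a time by the following rule:

> When $n$ examples remain, score them by $A_n$ and find the $r_n$th largest score, counting repetitions. Remove an example chosen uniformly among those with that score.

By (1), the rule does not depend on how the contents of the urn are listed. If the urn holds $z_1,\dots,z_n$, then $z_n$ is a candidate for removal exactly when $a_n<r_n\le b_n$, and in that case there are $b_n-a_n$ candidates. So $z_n$ is removed with probability equal to the $n$th factor of $q_u(z)$. In the same way, if the urn holds $z_{\pi(1)},\dots,z_{\pi(n)}$, then $z_{\pi(n)}$ is removed with probability equal to the $n$th factor of $q_u(z_\pi)$. Hence $q_u(z_\pi)$ is the probability that the examples leave in the order $\pi(N),\dots,\pi(1)$. They leave in exactly one order, so
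$$\sum_\pi q_u(z_\pi)=1.\tag{6}$$

*Averaging.* Take expectations in (6). By exchangeability all $N!$ terms have the same expectation, so $N!\,\mathbb E\,q_u(z)=1$. Thus $(p_1,\dots,p_N)$ has density 1 on the unit cube. As $N$ is arbitrary, $(p_1,p_2,\dots)$ has distribution $U^\infty$, and by (4) $\mathrm{err}$ has distribution $B_\delta^\infty$. ∎

### Proof of Theorem 3

We repeat the argument with one urn per block. Fix $N$ and $u\in(0,1]^N$, and discard the trials after $N$. For a trial $n$ in the block beginning at $m+1$, put $l_n:=n-m$ and $r_n:=\lceil l_nu_n\rceil$. Let $G$ be the set of permutations of $\{1,\dots,N\}$ that map every block to itself. Its size is the product of the factorials of the block lengths, that is, $\#G=l_1\cdots l_N$.

Define $q_u$ by (5), using the counts $a_n,b_n$ of the rICM. For fixed $z$ the p-values are independent, with $p_n$ uniform on $(a_n/l_n,\,b_n/l_n]$. For random $z$, their density at $u$ is therefore $\#G\cdot\mathbb E\,q_u(z)$.

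Now fix $z$, put the examples of each block into a separate urn, and empty the urns in turn, starting with the first. The examples leaving an urn fill the places of its block from last to first. When place $n$ of the block beginning at $m+1$ is to be filled, places $1,\dots,m$ are already occupied and the urn holds $l_n$ examples. Their scores are thus determined: by $A_n$ in the first block, and otherwise by $\Delta$ and the decision rule learned from the occupants of places $1,\dots,m$. Fill place $n$ with an example chosen uniformly among those having the $r_n$th largest score.

The outcome is a permutation in $G$. If all choices so far agree with a given $\pi\in G$, then place $n$ receives $z_{\pi(n)}$ with probability equal to the $n$th factor of $q_u(z_\pi)$. So $\pi$ has probability $q_u(z_\pi)$, and
$$\sum_{\pi\in G}q_u(z_\pi)=1.$$
Taking expectations gives $\#G\cdot\mathbb E\,q_u(z)=1$, which proves the assertion about the rICM. The assertion about the ICM follows because $p_n\le b_n/l_n$, so that each of its errors is also an error of the rICM. ∎
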